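# A THIRD TYPE OF RESAMPLING IN $L_1$ REGRESSION WITH MANY NORMAL CONTROLS

Claude

*Autonomous unpublished manuscript*

For least squares, the usual resampling estimators of variance are of type E, valid for homogeneous errors, or of type R, valid also under heteroscedasticity. We show that $L_1$ regression has a third type. Our model has a fixed number of covariates of interest, errors with a symmetric, regular density that may depend on these covariates, and $p$ independent normal controls. Both $p$ and $n/p$ grow faster than every power of $\log n$. We find the asymptotic form of the variance estimator for a class of exchangeable weighting schemes that includes the paired bootstrap and the delete-$k$ jackknife for all $1\le k\le n/2$. It is the type R matrix plus an explicit multiple of the *matrix geometric mean* of the type E and type R matrices. The geometric mean dominates when $k/p\to0$, and then in general no scalar correction restores robustness. In models with an intercept the formula can be inverted. This turns even the delete-1 jackknife into a consistent, heteroscedasticity-robust estimator that needs no bandwidth.

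## 1. Introduction.

Liu and Singh (1992) sorted the resampling estimators of the variance of a least squares coefficient into two types. Type E procedures pool the errors and are efficient when pooling is justified. Type R procedures, among them the jackknife and the paired bootstrap, estimate the sandwich matrix. In their closing remark Liu and Singh asked whether this dichotomy persists for other estimators, $L_1$ regression in particular. They also asked whether the jackknife changes type as the number of deleted observations runs from $1$ to $n/2$.

We answer both questions for $L_1$ regression with symmetric errors and a growing number $p$ of normal controls, under conditions (A1)–(A3) below. The jackknife does change type, and it changes to a type that is absent from the least squares classification. Let $V_{\rm E}$ be the asymptotic dispersion matrix computed as if the errors were homogeneous, and let $V_{\rm R}$ be the true one. Let $V_{\rm G}$ be their geometric mean, the positive definite solution of $V_{\rm G}V_{\rm E}^{-1}V_{\rm G}=V_{\rm R}$. A scheme whose weights have total variance $d$ estimates

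$$V_{\rm R}+\{\Lambda(d/p)-1\}V_{\rm G},$$

where $\Lambda$ is an explicit function that decreases from $\infty$ to $1$. For the jackknife, $d$ is of the order of the number of deleted observations.

The second term has a simple source. An $L_1$ fit passes through about $p$ observations, and any change of the weights rearranges the observations lying on or near the fit. This produces noise of its own. These observations are selected in proportion to the error density at zero, so the noise reflects the heteroscedasticity to half the required power.

In fixed dimension, Shao and Wu (1989) proved consistency of the delete-$k$ jackknife for sample quantiles when $k/\sqrt n\to\infty$ and $n-k\to\infty$. Portnoy (2014) studied $k$ of order $\sqrt n$ for regression quantiles, and Kato (2011) treated bootstrap moments. In growing dimension, Lin, Su, Mou, Ding and Wainwright (2024) gave conditions for consistency of the jackknife for smooth estimating equations.

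The closest work concerns $p$ proportional to $n$. El Karoui and Purdom (2018) found the jackknife inflation for least squares, and observed by simulation a much larger inflation for $L_1$. Clarté et al. (2024) and Bellec and Koriyama (2024) described pairs of resampled fits for smooth or regularized problems. The preprint arXiv:2612.41595 studies cross-validation for $L_1$ regression, with $n$ tending to infinity before the number of folds. These results do not give the dispersion of individual coefficients under heteroscedasticity when two nonsmooth fits differ in only a few observations.

Our main tool compares two $L_1$ fits with a model having independent rows, at the cost of only a power of $n$ in probability. The form of that model comes from El Karoui, Bean, Bickel, Lim and Yu (2013) and Donoho and Montanari (2016). The idea of applying the Rice formula to the optimality conditions is found in Maillard, Ben Arous and Biroli (2020) and Asgari, Montanari and Saeed (2025), who work on the exponential scale. The polynomial bound is what allows us to resolve a single deletion.

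Section 2 gives the results and their implications. Section 3 proves the comparison, Section 4 applies it to the dual solutions, and Section 5 completes the proof of the main theorem.

## 2. Type E, type R and type G resampling in $L_1$ regression.

We observe $n$ i.i.d. rows from the model

$$Y_j=z_j^\top\beta+w_j^\top\gamma+e_j,\qquad z_j\in\mathbb R^q,\quad w_j\in\mathbb R^p .$$

The parameter of interest is $\beta$. We write $|\cdot|$ for the Euclidean or Frobenius norm.

**(A1)** The law of $(z,e)$ is fixed, $E\exp(a|z|)<\infty$ for some $a>0$, and $\Sigma=Ezz^\top$ is nonsingular. Given $z$, the error has an even density $f(\cdot|z)$ whose Lipschitz constant and Fisher information for location are bounded uniformly in $z$. Also $\inf_zf(0|z)>0$.

**(A2)** The vector $w$ is centered normal with a nonsingular dispersion matrix and is independent of $(z,e)$. The number $\kappa=\min(p,n/p)$ satisfies $\log\kappa/\log\log n\to\infty$.

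Thus $z$ may contain an intercept and discrete covariates. The errors may be normal, Laplace or Cauchy, with any scale $\sigma(z)$ bounded away from $0$ and $\infty$. Any $p$ between $n^{a}$ and $n^{1-a}$, with $a>0$ fixed, is allowed.

Put $\bar f=Ef(0|z)$, $H=E\{f(0|z)zz^\top\}$ and

$$V_{\rm E}=\frac{\Sigma^{-1}}{4\bar f^{\,2}},\qquad V_{\rm R}=\frac{H^{-1}\Sigma H^{-1}}4,\qquad V_{\rm G}=\frac{H^{-1}}{4\bar f}.$$

The first matrix is the classical formula evaluated at the pooled error density, and the second is the sandwich matrix. Multiplication gives $V_{\rm G}V_{\rm E}^{-1}V_{\rm G}=V_{\rm R}$. The three matrices coincide for homogeneous errors.

Let $\hat\beta$ be the $\beta$-part of an $L_1$ fit. Given weights $c=(c_1,\dots,c_n)$, let $\hat\beta^*$ be the $\beta$-part of a minimizer of $\sum c_j|Y_j-z_j^\top\beta-w_j^\top\gamma|$. Any measurable choice of minimizers is allowed. To guard against degenerate resamples, we replace $\hat\beta^*$ by $\hat\beta$ if $|\hat\beta^*-\hat\beta|>n$. As in Præstgaard and Wellner (1993), the weights are exchangeable.

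**(A3)** The weights are nonnegative, exchangeable and independent of the data, and $\sum c_j=n$. Their total variance $d=E\sum(c_j-1)^2$ lies in $[1,n]$. For every $K$, with probability $1-O(n^{-K})$,

$$\max_jc_j\le(\log n)^2,\qquad \Big|\sum(c_j-1)^2-d\Big|\le n^{-1/4}d .$$

The resampling estimator of the dispersion matrix of $\sqrt n(\hat\beta-\beta)$ is

$$\hat V=\frac{n^2}{d}\operatorname{Cov}_*(\hat\beta^*),$$

where $*$ refers to resampling with the data held fixed. The following procedures satisfy (A3).

2.1. *The delete-$k$ jackknife*, $1\le k\le n/2$. A random set of $k$ observations gets weight $0$ and the others get $n/(n-k)$. Here $d=kn/(n-k)$, and $\hat V/n$ is the usual jackknife estimator, centered at the mean of the deleted fits.

2.2. *The paired bootstrap and the Bayesian bootstrap.* The weights are multinomial, or $n$ times a uniform point of the simplex, and $d\sim n$. To check (A3), represent them by independent Poisson or exponential variables, truncate, and apply Bernstein's inequality.

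2.3. *Damped bootstraps.* Replace the weights in 2.2 by $1+a_n(c_j-1)$, where $2n^{-1/2}\le a_n\le1$. Then $d\sim na_n^2$, and for $a_n<1$ no observation is deleted.

For a standard normal variable $N$, define

$$\lambda(t)=\tfrac16E\{(t|N|)^3-(t|N|-2)_+^3\},\qquad \Lambda(\nu)=\frac{t^2}{2\nu}\quad\text{where }\lambda(t)=2\nu. \tag{2.1}$$

The function $\{s^3-(s-2)_+^3\}/(6s^2)$ increases from $0$ to $1$ on $(0,\infty)$, and hence so does $\lambda(t)/t^2$. Therefore $\Lambda$ decreases continuously from $\infty$ to $1$. Since $\lambda(t)\sim\sqrt{2/\pi}\,t^3/3$ at $0$ and $t^2-\lambda(t)\sim2\sqrt{2/\pi}\,t$ at $\infty$,

$$\Lambda(\nu)\sim\Big(\frac{9\pi}{4\nu}\Big)^{1/3}\quad(\nu\to0),\qquad \Lambda(\nu)-1\sim\frac2{\sqrt{\pi\nu}}\quad(\nu\to\infty). \tag{2.2}$$

**THEOREM 1 (Classification).** *Assume* (A1)–(A3). *Then $\sqrt n(\hat\beta-\beta)$ converges in law to $N(0,V_{\rm R})$, and there is an $a>0$ such that*

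$$\hat V=V_{\rm R}+\{\Lambda(d/p)-1\}V_{\rm G}+O_p\{\kappa^{-a}\Lambda(d/p)\}. \tag{2.3}$$

**THEOREM 2 (Recovery of type R).** *Assume also that the first coordinate of $z$ is $1$, and let $\hat\Sigma=n^{-1}\sum z_jz_j^\top$. With probability tending to one, the equation*

$$\hat V=\frac{\hat H^{-1}\hat\Sigma\hat H^{-1}}4+\{\Lambda(d/p)-1\}\frac{\hat H^{-1}}{4\hat H_{11}} \tag{2.4}$$

*has a unique positive definite solution $\hat H$, and $\hat H^{-1}\hat\Sigma\hat H^{-1}/4\to V_{\rm R}$ in probability. If $d/p\to0$, then also*

$$\Big(\frac{4d}{9\pi p}\Big)^{1/3}(\hat V^{-1})_{11}\,\hat V\hat\Sigma\hat V\to V_{\rm R}\quad\text{in probability}. \tag{2.5}$$

We discuss some consequences before turning to the proofs.

To first order, a scheme enters (2.3) only through $d/p$. It is of type R, in the sense that $\hat V\to V_{\rm R}$, exactly when $d/p\to\infty$. This covers the paired bootstrap throughout the range (A2). When $d/p\to0$, we have $\hat V/\Lambda(d/p)\to V_{\rm G}$, and we say that the scheme is of *type G*. For the delete-1 jackknife,

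$$(9\pi p/4)^{-1/3}\hat V\to V_{\rm G}\quad\text{in probability}.$$

When $d/p$ has a finite positive limit, $\hat V/\Lambda(d/p)$ tends to a proper convex combination of $V_{\rm R}$ and $V_{\rm G}$.

For homogeneous errors, division by $\Lambda(d/p)$ makes every scheme consistent. If $d/p$ is bounded, this correction is consistent only when $H=\bar f\Sigma$. No other scalar correction, even one that depends on the data, can succeed unless $H$ is proportional to $\Sigma$, because only then is $V_{\rm G}$ proportional to $V_{\rm R}$.

For example, let $z$ consist of the indicators of two equally likely groups, with error densities $f_1$ and $f_2$ at zero. The $i$th diagonal entries of $V_{\rm E}$, $V_{\rm G}$ and $V_{\rm R}$ are

$$\frac1{2\bar f^{\,2}},\qquad\frac1{2\bar ff_i},\qquad\frac1{2f_i^2}.$$

If one error scale is three times the other, the rescaled delete-1 jackknife reports half the true variance for the noisier group.

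Theorem 2 shows that the information needed for robustness is still present in $\hat V$. Wald intervals based on either of its estimators have asymptotically correct coverage. In particular, (2.5) obtains them from the $n$ leave-one-out fits without any smoothing parameter.

**PROOF OF THEOREM 2.** Put $\vartheta=1/\Lambda(d/p)$ and $M=\vartheta\hat V$. By Theorem 1,

$$M=\vartheta V_{\rm R}+(1-\vartheta)V_{\rm G}+o_p(1).$$

Let $l$ be the first column of $\hat\Sigma^{1/2}$. In terms of $P=\hat\Sigma^{1/2}\hat H^{-1}\hat\Sigma^{1/2}/2$ and $\sigma=1/(2\hat H_{11})$, equation (2.4) reads

$$\vartheta P^2+(1-\vartheta)\sigma P=\hat\Sigma^{1/2}M\hat\Sigma^{1/2},\qquad \sigma\,l^\top P^{-1}l=1 .$$

Let $M$ and $\hat\Sigma$ be positive definite and $\vartheta\in[0,1]$. For each $\sigma>0$ the first equation has a unique positive definite solution $P(\sigma)$. It has the eigenvectors of the right side, and its eigenvalues are nonincreasing in $\sigma$. Hence $\sigma\,l^\top P(\sigma)^{-1}l$ increases strictly and continuously from $0$ to $\infty$.

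The solution $\hat H$ is therefore unique and is continuous in $(M,\hat\Sigma,\vartheta)$. At the population values it equals $H$, because $H_{11}=\bar f$. Compactness of $[0,1]$ gives $\hat H\to H$ in probability. Finally, (2.5) follows from (2.2), (2.3) and the identity $(V_{\rm G}^{-1})_{11}V_{\rm G}\Sigma V_{\rm G}=V_{\rm R}$. □

## 3. Comparison of two fits with a model having independent rows.

Put $L=(\log n)^2$, $\tau=\sqrt{p/n}\le\kappa^{-1/2}$ and $\varepsilon=n^{-10}$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-K})$ for every $K$, uniformly in the deterministic quantities involved. Bounds on random variables are understood in this sense. We use the following notation.

- $X\lesssim Y$ means that $X$ is at most a constant times $Y$.
- $X\prec Y$ means that $|X|\le(\log n)^KY$ for some constant $K$.
- $\delta$ stands for $\kappa^{-a}$, where $a>0$ may decrease from line to line. By (A2), $\delta$ absorbs powers of $\log n$.
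- $X\approx Y$ means that $|X-Y|\le\delta Y$.

By equivariance we take the true coefficients to be zero and $w\sim N(0,I_p)$. Multiplying the rows by independent random signs changes no set of minimizers. It also preserves (A1), (A2), $\Sigma$, $H$ and $\bar f$. Since the errors are symmetric, we may thus assume that

$$(z,e)\ \text{and}\ (-z,e)\ \text{have the same law}. \tag{3.1}$$

We also condition on $\max|z_j|\le L$. This event holds w.o.p., and the conditioning changes $\Sigma$, $H$ and $\bar f$ by $O(n^{-K})$ for every $K$. Let $Z$ and $W$ be the two design matrices.

Call a weight vector *admissible* if $0\le c_j\le L$, $\sum c_j=n$ and $\sum(c_j-1)^2\le2d$. Unit weights are admissible. Admissible weights satisfy $\sum c_j^2\le3n$, so by the Cauchy–Schwarz inequality at least $n/12$ of them are at least $1/2$.

Fix an admissible $c$ and a point $\eta$ of the ball $\mathcal B=\{|\eta|\le L^3/\sqrt n\}$. Define the convex function

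$$\Phi(\eta)=\min_\gamma\sum c_j|e_j-z_j^\top\eta-w_j^\top\gamma| .$$

We study $\Phi$ through a slightly perturbed problem. Let $g\in\mathbb R^n$ and $F\in\mathbb R^p$ be independent standard normal vectors, and put $y=e-Z\eta+\varepsilon g$. The *fit at* $(\eta,c)$ is the minimizer $\gamma$ of

$$\sum c_j|y_j-w_j^\top\gamma|-\varepsilon F^\top\gamma .$$

Because $y$, $W$ and $F$ have densities, the following holds almost surely whenever the minimum is attained. The minimizer is unique, the residual vector $r=y-W\gamma$ has exactly $p$ zeros, and there is a unique $u$ with

$$W^\top u+\varepsilon F=0,\qquad u_j=c_j\operatorname{sgn}r_j\ \text{ if }r_j\ne0,\qquad |u_j|<c_j\ \text{ if }r_j=0. \tag{3.2}$$

The $u_j$ are weighted, centered versions of the regression rank scores of Gutenbrunner and Jurečková (1992). We set $u=0$ if the minimum is not attained.

**LEMMA 1.** *W.o.p. the fit exists, $|\gamma|\le L\tau$, and*

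$$\Phi(\eta')-\Phi(\eta)\ge-u^\top Z(\eta'-\eta)-n^{-8}\qquad\text{for all }\eta'\in\mathcal B. \tag{3.3}$$

**PROOF.** Let $S(\gamma)=\sum c_j(|y_j-w_j^\top\gamma|-|y_j|)$ and $|\gamma|=\rho\le1$. Then

$$ES(\gamma)=\sum c_jE(\rho|N|-|y_j|)_+\gtrsim n\rho^2.$$

The summands are independent and sub-Gaussian with parameters $O(c_j\rho)$. A net of mesh $\rho/n^2$, with at most $(3n^2)^p$ points, gives $\sup_{|\gamma|=\rho}|S-ES|\lesssim\rho\sqrt{np}\log n$. Thus $S\gtrsim n\rho^2$ on the spheres $\rho=L\tau$ and $\rho=1$. Convexity gives the first two assertions.

Replacing $y$ by $e-Z\eta'$ changes $S$ by $\prec\sqrt n$, uniformly in $\gamma$ and in $\eta'\in\mathcal B$. So the minimizers defining $\Phi(\eta')$ have norm at most $1$. Now (3.2) gives

$$\Phi(\eta')\ge u^\top(e-Z\eta')-\varepsilon|F|,\qquad \Phi(\eta)\le u^\top(e-Z\eta)+\varepsilon|F|+2\varepsilon\sum c_j|g_j|,$$

and (3.3) follows. □

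Consider now two fits, at $(\eta,c)$ and $(\eta',c')$, with the same data and independent perturbations. Primes refer to the second fit. Put $h=\eta'-\eta$, $v=u'-u$ and

$$B=(\gamma,\gamma'),\quad U=(u,u'),\quad R=(r,r'),\quad C=B^\top B,\quad Q=U^\top U+\varepsilon^2I_2 .$$

Let $\alpha^2=C_{11}-2C_{12}+C_{22}=|\gamma'-\gamma|^2$. W.o.p.,

$$\operatorname{tr}C\le2L^2\tau^2,\qquad r\text{ and }r'\text{ have }p\text{ zeros each},\qquad |v^\top(r'-r)+v^\top Zh|\le n^{-8}. \tag{3.4}$$

The last assertion follows from $W^\top v=\varepsilon(F-F')$.

We shall use matrices

$$\Theta=\begin{pmatrix}\theta&\theta-\theta'+b\\0&\theta'\end{pmatrix},\qquad\theta,\theta'>0.$$

W.o.p., every such matrix with $\Theta^\top Q\Theta\le(p+1)C$ satisfies

$$|b|\sqrt n+\theta'|v|\lesssim\alpha\sqrt p\qquad\text{provided that }|c-c'|\le6|v|. \tag{3.5}$$

To see this, apply the matrix inequality to the vector $(-1,1)^\top$, which gives $|\theta'v+bu|\le\alpha\sqrt{p+1}$. Since $W$ has operator norm at most $2\sqrt n$, Lemma 1 gives $|r-e|^2+|r'-e|^2\prec n\tau^2$. Hence $r_j$, $r'_j$ and $e_j$ have the same sign for all but $\delta n$ indices.

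Let $\mathbf s=\operatorname{sgn}e$. Using $\sum c_j=\sum c_j'=n$ and the Cauchy–Schwarz inequality on the exceptional indices, we get

$$\mathbf s^\top u\approx n,\qquad|\mathbf s^\top v|\le\delta\sqrt n\,(|v|+|c-c'|).$$

Thus $|b|\sqrt n\lesssim\alpha\sqrt p+\delta\theta'|v|$. Also $\theta'|v|\lesssim\alpha\sqrt p+|b|\sqrt n$, and these two bounds prove (3.5).

For deterministic $C>0$ and $\Theta$, the *row model* is defined as follows. Keep $Z,e,g,g'$, and hence $y$ and $y'$. Independently draw an $n\times2$ matrix $\Xi=(\xi,\xi')$ with i.i.d. $N(0,C)$ rows. Define $(U,R)$ by

$$R+U\Theta=(y,y')-\Xi,\qquad u_j\in c_j\,\partial|r_j|,\quad u_j'\in c_j'\,\partial|r_j'| , \tag{3.6}$$

where $\partial|\cdot|$ is the subdifferential of the absolute value. Solving for the first column and then the second shows that the solution is unique. Its rows are independent.

**LEMMA 2 (Comparison).** *Let $\mathcal P$ be a Borel property of $(Z,e,U,R)$. Consider, in the row model, the event that* (3.4) *and* (3.5) *hold and $\mathcal P$ fails. Suppose that its probability is $O(n^{-K})$ for every $K$, uniformly over any range in which $C^{\pm1}$ and $\Theta^{\pm1}$ are bounded by a fixed power of $n$. Then the two fits have property $\mathcal P$ w.o.p.*

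We use the Rice formula [Azaïs and Wschebor (2009), Theorem 6.2]. Let $\Psi$ be a continuously differentiable Gaussian map from an open subset of $\mathbb R^m$ to $\mathbb R^m$. Suppose that each $\Psi(x)$ has a density $p_x$ and that almost surely no zero of $\Psi$ is singular. Then the zeros have intensity $p_x(0)\,E\{|\det\nabla\Psi(x)|\mid\Psi(x)=0\}$.

**PROOF OF LEMMA 2.** Fix $K$. The constants $K_1,K_2,\dots$ in this proof may depend on $K$.

*Discretization.* Some $y_j$ equals $w_j^\top\gamma$, and each $y_j$ has a bounded density. So $|\gamma|\ge n^{-K_1}$ outside an event of probability $O(n^{-K})$. If $\gamma'$ is within $n^{-K_1}$ of the line $\mathbb R\gamma$, then some pair $(y_i',y_j')$ is within $2n^{1/2-K_1}$ of $\mathbb R(w_i^\top\gamma,w_j^\top\gamma)$. The latter line is independent of $g'$, so this has probability $O(n^{5/2-K_1}/\varepsilon)$.

Outside an event of probability $O(n^{-K})$, therefore, $C^{\pm1}$ and $Q^{\pm1}$ are bounded by a power of $n$. Cholesky factorization gives a triangular $\Theta$ with $\Theta^\top Q\Theta=pC$. By rounding it, we can choose $\Theta$ from a deterministic set of at most $n^{K_2}$ matrices, all with $|\Theta^{\pm1}|\le n^{K_2}$, so that

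$$(p-1)C\le\Theta^\top Q\Theta\le(p+1)C. \tag{3.7}$$

*The density of the two fits.* Condition on $Z,e,g,g'$. The matrix $X=U+R$ determines $U$ and $R$, since $U$ is obtained by clipping the entries of $X$ at the weights. The pair $(B,X)$ is a zero of the Gaussian map

$$\Psi(B,X)=\big(WB+R-(y,y'),\ \ W^\top U+\varepsilon(F,F')\big).$$

Consider an open cell on which the signs of the residuals are fixed and the zero residuals form sets $I,I'$ of size $p$. There $\Psi$ is affine, and its Jacobian has absolute value $(\det W_I)^2(\det W_{I'})^2$. We apply the Rice formula on the part of each cell where $B$ has rank two.

Put $M=\{(y,y')-R\}C^{-1/2}$. We may restrict attention to $|M|^2\le8n$, which holds w.o.p. for the fits. Split $\mathbb R^p$ into the span of $B$ and its orthogonal complement. The density of $\Psi(B,X)$ at zero is then

$$\frac{e^{-|M|^2/2}}{(2\pi)^n(\det C)^{n/2}}\cdot\frac{e^{-|U^\top M|^2/(2\varepsilon^2)}}{(2\pi\varepsilon^2)^2}\cdot\frac1{(2\pi)^{p-2}(\det Q)^{(p-2)/2}} . \tag{3.8}$$

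Given $\Psi=0$, and in an orthonormal basis adapted to this splitting, two columns of $W$ form $M$. The other $p-2$ columns are independent $N(0,I_n-UQ^{-1}U^\top)$. The fourth power of a determinant is convex in each column, so its mean increases if this dispersion matrix is replaced by $I_n$. Hence

$$E\{(\det W_I)^4\mid\Psi=0\}\le\det(M_I^\top M_I)^2\prod_{i=1}^{p-2}i(i+2)\le(8n)^4(p!)^2 .$$

By the Cauchy–Schwarz inequality, the conditional mean of the Jacobian has the same bound.

The image of Lebesgue measure under $B\mapsto C$ is

$$\frac{(2\pi)^p}{4\pi(p-2)!}(\det C)^{(p-3)/2}\,dC.$$

Let $\tilde M$ be $M$ with the two rows $-U^\top M/\varepsilon$ appended. On the region under consideration, the density of $(C,X)$ is thus at most

$$n^{K_3}\,p!\,\Big(\frac{\det C}{\det Q}\Big)^{p/2}\frac{e^{-|\tilde M|^2/2}}{(2\pi)^n(\det C)^{n/2}} . \tag{3.9}$$

*Change of variables.* Fix $\Theta$, restrict to (3.7), and define $\Xi$ by (3.6). Let $\tilde U$ be $U$ with the two rows $\varepsilon I_2$ appended. Then $\tilde U^\top\tilde M=0$ and $\tilde U^\top\tilde U=Q$, so

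$$|\Xi C^{-1/2}|^2\le|\tilde M-\tilde U\Theta C^{-1/2}|^2\le|\tilde M|^2+2(p+1).$$

Also $\det C/\det Q\le\{\theta\theta'/(p-1)\}^2$, and $p!\,e^{p+1}(p-1)^{-p}\lesssim\sqrt p$. Hence (3.9) is at most $n^{K_4}(\theta\theta')^p$ times the density of $\Xi$ in the row model.

The map $X\mapsto\Xi$ is a piecewise affine bijection, and on our cells its Jacobian has absolute value exactly $(\theta\theta')^p$. Now change variables, integrate over $C$ and the conditioning variables, and sum over $\Theta$. The probability that $\mathcal P$ fails is at most $O(n^{-K})$ plus $n^{K_5}$ times the supremum of the probabilities in the hypothesis. Since $K$ was arbitrary, the lemma follows. □

## 4. Response of the rank scores.

Call the index $j$ *near* if $|e_j|\le\tau(\log n)^{K_0}$, where $K_0$ is a sufficiently large constant. The number of near indices is $\prec n\tau$. Put

$$\omega=d\,\Lambda(d/p),\qquad a_j=|c_j-1|+|c_j'-1|,\qquad A=\sum_{j\text{ near}}a_j^2,$$

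$$\Delta=\Big|\frac{|c-c'|^2}{d}-2\Big|+\kappa^{1/8}\frac Ad .$$

**LEMMA 3.** *For admissible weights and $\eta,\eta'\in\mathcal B$, the following hold w.o.p.*

(i) $\max_j|r_j-e_j|\prec\tau$. *In particular, $u_j=c_j\operatorname{sgn}e_j$ unless $j$ is near.*

(ii) *If $c=c'$ and $n|h|\ge p^{1/10}$, then $|Z^\top v+2nHh|\le\delta n|h|$.*

(iii) *If $h=0$, then $\big||v|^2-2\omega\big|\lesssim(\delta+\Delta)\omega$.*

**PROOF.** By Lemma 2 we may work in the row model with fixed parameters. We may discard parameter values for which the event in that lemma has negligible probability. Normal variables exceeding $L$ standard deviations contribute $O(n^{-K})$, for every $K$, to the expectations and integrals below, and we ignore them.

Write $[x]_c=\max\{-c,\min(x,c)\}$ and

$$\zeta_j=y_j-\xi_j,\qquad D_j=-z_j^\top h+D_j^0,\qquad D_j^0=\varepsilon(g_j'-g_j)-(\xi_j'-\xi_j).$$

The variable $D_j^0$ is normal with variance $\alpha_1^2=\alpha^2+2\varepsilon^2$. Put

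$$x_j=u_j+r_j/\theta',\qquad s_j=(D_j-bu_j)/\theta',\qquad t=(\alpha_1+|h|)/\theta',\qquad t_1=\min(t,1).$$

Equation (3.6) says that $r_j=\zeta_j-\theta u_j$ and

$$u_j=[\zeta_j/\theta]_{c_j}=[x_j]_{c_j},\qquad u_j'=[x_j+s_j]_{c_j'},\qquad r_j'-r_j=\theta'(s_j-v_j). \tag{4.1}$$

Note that $d\zeta=\theta\,dx$ for $|x|<c_j$, and $d\zeta=\theta'dx$ elsewhere.

*Step 1: the value of $\theta$, and part* (i). Given $z_j$ and the normal variables, $\zeta_j$ has density $f(\zeta+z_j^\top\eta+\xi_j-\varepsilon g_j\mid z_j)$. For $\zeta\prec\tau$ this is $\approx f(0|z_j)$.

The number of zeros of $r$ is $\sum1\{|\zeta_j|<\theta c_j\}$. It is monotone in $\theta$, and for $\theta$ of order $p/n$ its mean is $\approx2n\bar f\theta$. By (3.4) and Bernstein's inequality, we may assume

$$\theta\approx p/(2n\bar f). \tag{4.2}$$

Since $y-r=\xi+\theta u$, part (i) follows.

Part (i) settles two cases of (iii) directly. If $d\ge n\kappa^{-1/4}$, then $|v|^2-|c-c'|^2\prec n\tau\le\kappa^{-1/4}d$, and $\omega\approx d$ by (2.2). If $|v|^2<d/4$, then $|c-c'|^2-A<d/4$, so $\Delta\ge3/4$ and the bound is trivial.

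For (iii) we may therefore suppose that $d\le n\kappa^{-1/4}$ and $|v|^2\ge d/4$. The proviso in (3.5) now holds in both (ii) and (iii). So we may assume

$$|b|\lesssim\tau\alpha,\qquad\text{and in case (iii) also}\qquad t^2\gtrsim d/p. \tag{4.3}$$

In particular, $s_j\prec t$ and $\theta's_j\prec\tau$.

*Step 2: local expectations.* Let $\varphi\ge0$ be bounded by a power of $n$ and vanish unless $\zeta\prec\tau$. Then

$$E\varphi(\zeta_j,z_j,D_j-bu_j)\approx\int E\{f(0|z_j)\,\varphi(\zeta,z_j,D_j)\}\,d\zeta . \tag{4.4}$$

Indeed, first replace the conditional density of $\zeta_j$ by $f(0|z_j)$. For fixed $\zeta$, the shift $bu_j$ is a constant of size $\prec\tau\alpha_1$. Within $L$ standard deviations it changes the density of $D_j^0$ by a factor $1+O(\delta)$. For signed functions we apply (4.4) to the positive and negative parts.

*Step 3: the value of $\theta'$.* Say that $j$ *leaves* if $|x_j|<c_j$ and $|x_j+s_j|\ge c_j'$. Say that it *enters* if $|x_j|\ge c_j$ and $|x_j+s_j|<c_j'$. By (3.4), equally many indices leave and enter.

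For fixed $s$, let $l_j(s)$ and $l_j'(s)$ be the lengths of the corresponding sets of values of $x$. Then

$$l_j-l_j'=2(c_j-c_j'),\qquad l_j+l_j'\ge2\min(|s|,c_j+c_j').$$

By the Paley–Zygmund inequality, $|D_j|\gtrsim\alpha_1+|h|$ with probability bounded away from zero. Consequently

$$\ell:=\sum_jE\{f(0|z_j)l_j(D_j/\theta')\}=\sum_jE\{f(0|z_j)l_j'(D_j/\theta')\}\gtrsim nt_1 .$$

By (4.4), the mean number leaving is $\approx\theta\ell$. If $c=c'$ or $\theta'\le2\theta$, then entering implies $\zeta_j\prec\tau$, and the mean number entering is $\approx\theta'\ell$.

If $\theta'>2\theta$, the mean number entering is at least $(2-\delta)\theta\ell$. Indeed, the entering set consists of at most two intervals, each of length at most $2c_j'$ and starting within $|s|$ of $[-c_j,c_j]$. Keep only the initial fraction $2\theta/\theta'$ of each. On these parts $\zeta\prec\tau$, so (4.4) applies.

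In case (ii), $\max(\theta,\theta')\ell\gtrsim n\min(|h|,\theta)\gtrsim p^{1/10}$. In case (iii), $\theta\ell\gtrsim\sqrt p$ by (4.3). In both cases, Bernstein's inequality and the equality of the two counts allow us to assume $\theta'\approx\theta$.

Thus $d\zeta\approx\theta\,dx$ everywhere, and (3.4) and (4.1) give

$$\sum_jv_j(s_j-v_j)=-v^\top Zh/\theta'+O(n^{-7}). \tag{4.5}$$

We shall use the following elementary integrals, in which $v(x)=[x+s]_c-[x]_c$:

$$\int v\,dx=2cs,\qquad\int v(s-v)\,dx=\tfrac13\{|s|^3-(|s|-2c)_+^3\}. \tag{4.6}$$

*Step 4: proof of* (ii). Here $pt\gtrsim p^{1/10}$ and $v_j\prec t_1$. The summands on the left of (4.5) are nonnegative and $\prec t_1t$. By (4.4), (4.6) and Bernstein's inequality, their sum is $\gtrsim pt_1t^2$, while $\sum|v_j|\prec pt$. In view of (4.5) and (4.2), we may assume

$$pt_1t\prec n|h|. \tag{4.7}$$

It follows that $\sum Ev_j^2\prec n|h|$, and so $Z^\top v-EZ^\top v\prec(n|h|)^{1/2}\le\delta n|h|$.

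To find the mean, let $v_j^0=[x_j+s_j+z_j^\top h/\theta']_{c_j}-[x_j]_{c_j}$. The difference $v_j-v_j^0$ has constant sign given $z_j$ and vanishes unless $\zeta_j\prec\tau$. For fixed $s$, its integral in $x$ is $-2c_jz_j^\top h/\theta'$. By (4.4),

$$\sum_jEz_j(v_j-v_j^0)=-2nHh+O(\delta n|h|).$$

The variable $v_j^0$ depends only on $e_j-z_j^\top\eta$ and the normal variables. By (3.1) and the Lipschitz condition, $|E\{zf(y+z^\top\eta|z)\}|\lesssim|\eta|$ for every real $y$. Monotonicity of clipping and (4.6) give $E\int|v_j^0|\,d\zeta\prec\theta t$. Therefore

$$\sum_jEz_jv_j^0\prec n|\eta|\theta t\prec pt/\sqrt n .$$

By (4.7), $pt\prec n|h|+(pn|h|)^{1/2}$. So this sum is at most $\delta n|h|$ in norm, which proves (ii).

*Step 5: proof of* (iii). Now $D_j/\theta'$ is $N(0,t^2)$. Call $j$ *passive* if $r_j$ and $r_j'$ are nonzero and have the same sign, and *active* otherwise. An active index has $|x_j|\le c_j+c_j'+|s_j|$, hence $e_j\prec\tau$, and so it is near. Put

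$$J=\{j:a_j\le\kappa^{-1/20}t_1\}.$$

By (4.3), $|J^c|\lesssim\kappa^{1/10}(d+p)\le\delta n$. We treat three groups of indices.

(a) *Active indices in $J$.* Fix $s$ and compare with unit weights. Each of $v$ and $s-v$ changes by at most $a_j$, and

$$|v|\lesssim\min(|s|,1)+a_j,\qquad|s-v|\le|s|+a_j.$$

The active set of values of $x$ has length $O(1+|s|)$ and changes by a set of length $O(a_j)$. Within it, $v(s-v)$ is supported on a set of length $O(|s|+a_j)$.

After averaging over $s=tN$, the integrals of $v(s-v)$ and $v^2$ over the active set therefore differ from their unit-weight values by $O(\delta t_1t^2)$ and $O(\delta t^2)$, respectively. By (4.6), those values are $2\lambda(t)$ and $2\{t^2-\lambda(t)\}$. Note that $\lambda(t)$ has exact order $t_1t^2$.

The active terms $v_j(s_j-v_j)$ are $\prec t_1t$, and each is nonzero with probability $\prec\theta t$. The terms $v_j^2$ are $\prec t_1^2$. Since $pt\gtrsim\sqrt p$, formulas (4.2) and (4.4) and Bernstein's inequality give

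$$\sum_{J,\ \rm active}v_j(s_j-v_j)\approx p\lambda(t),\qquad\sum_{J,\ \rm active}v_j^2=p\{t^2-\lambda(t)\}+O(\delta pt^2).$$

(b) *Active indices outside $J$.* Here $v_j\prec\kappa^{1/20}a_j$ and $s_j-v_j\prec\kappa^{1/20}(1+t)a_j$. These indices contribute $\prec\kappa^{1/10}A$ to $|v|^2$ and $\prec\kappa^{1/10}(1+t)A$ to the sum in (4.5). Bernstein's inequality gives $A\prec\tau d+1$.

(c) *Passive indices.* Here $v_j=(c_j'-c_j)\operatorname{sgn}\zeta_j$, so

$$\sum_{\rm passive}v_j^2=|c-c'|^2+O(A).$$

Let $\chi(c_j,c_j')=E(s_j\operatorname{sgn}\zeta_j;\ j\text{ passive})$. The index is passive with positive sign exactly when

$$\zeta_j>\theta c_j\quad\text{and}\quad\zeta_j+D_j>\theta'c_j'+(\theta-\theta'+b)c_j,$$

and then $s_j=(D_j-bc_j)/\theta'$. The negative sign is analogous. Relative to unit weights, the thresholds move by $O\{(\theta+|b|)a_j\}$, and $\zeta_j$ has a bounded density given $D_j$. Together with (4.3), this gives $\chi(c_j,c_j')-\chi(1,1)\prec t\tau a_j$.

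Since $\sum(c_j'-c_j)=0$, the mean of $\sum_{\rm passive}v_js_j$ is $\prec t\tau d$. By Hoeffding's inequality,

$$\sum_{\rm passive}v_js_j\prec t(\tau d+\sqrt d).$$

To combine the three groups, we use the bound

$$t(\tau d+\sqrt d)\lesssim\kappa^{-1/8}\{d+p\lambda(t)\}. \tag{4.8}$$

For $t\ge1$, the left side equals $(\sqrt{d/n}+p^{-1/2})(d\,pt^2)^{1/2}$. For $t\le1$, it is at most $\tau d+p^{-1/3}(pt^3)^{1/3}d^{2/3}$. In each case (4.8) follows from the inequality of arithmetic and geometric means.

Substituting (a)–(c) in (4.5) and using (4.8), we obtain

$$p\lambda(t)=2d\{1+O(\delta+\Delta)\}. \tag{4.9}$$

As a function of $\lambda$, the quantity $t^2$ increases while $t^2/\lambda$ decreases. So a relative change in $\lambda$ produces at most the same relative change in $t^2$. By (2.1) and (4.9), $pt^2=2\omega\{1+O(\delta+\Delta)\}$. Adding the three contributions to $|v|^2$ now gives

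$$|v|^2=pt^2-p\lambda(t)+|c-c'|^2+O(\delta pt^2+\kappa^{1/8}A)=2\omega+O\{(\delta+\Delta)\omega\}.\qquad\square$$

## 5. Proof of the classification.

Let $\mathcal G=\mathcal B\cap m_n\mathbb Z^q$, where $m_n=p^{1/10}/n$. A *draw* consists of a weight vector $c$ and independent perturbations $(g,F)$ for each $\eta\in\mathcal G$. From now on $*$ refers to the draw. Write

$$T(\eta)=Z^\top u(\eta),\qquad\Omega(\eta)=\operatorname{Cov}_*\{u(\eta)\}.$$

The grid has polynomially many points, so the preceding lemmas hold simultaneously on it. By Markov's inequality, an event that holds w.o.p. has, w.o.p. in the data, resampling probability at least $1-n^{-100}$. All the variables whose resampling moments we take are bounded by $n^{10}$. Exceptional draws may therefore be ignored.

**LEMMA 4.** *W.o.p., for all $\eta\in\mathcal G$,*

$$\operatorname{Cov}_*\{T(\eta)\}=d\,\Sigma+(\omega-d)H/\bar f+O(\delta\omega).$$

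**PROOF.** Fix $\eta$ and take two independent draws. Exchangeability gives

$$E_*\Big\{\sum(c_j-1)(c_j'-1)\Big\}^2=\frac{d^2}{n-1},\qquad E_*A\prec\tau d.$$

Also $A\lesssim d$ for admissible weights. With (A3), these bounds give $E_*\Delta^2\le\delta$. By Lemma 3(iii),

$$E_*(|u-u'|^2-2\omega)^2\le\delta\omega^2.$$

Let $\bar u=E_*u$. The variable $|u-u'|^2-2\omega$ is the sum of $-2(u-\bar u)^\top(u'-\bar u)$ and functions of a single draw. The first term is orthogonal to all such functions, and its second moment is $4|\Omega|^2$. Consequently

$$\operatorname{tr}\Omega\approx\omega,\qquad|\Omega|\le\delta\omega. \tag{5.1}$$

Put $y^0=e-Z\eta$. The matrix $\Omega$ is a function of $(y^0,W)$, and given $(y^0,W)$ the $z_j$ are independent. Their conditional means $\mu_j$ are small. Indeed, with $f_\pm=f(y\pm z^\top\eta|z)$, the symmetry (3.1) gives

$$Ezf_+=\tfrac12Ez(f_+-f_-),\qquad Ef_+=\tfrac12E(f_++f_-).$$

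By the Cauchy–Schwarz inequality and the bound on the Fisher information,

$$E|\mu_j|^2=\int\frac{|Ezf_+|^2}{Ef_+}\,dy\le E\Big\{|z|^2\int(\sqrt{f_+}-\sqrt{f_-})^2dy\Big\}\lesssim|\eta|^2 .$$

Bernstein's inequality then gives $\sum|\mu_j|^2\prec1$.

We use the Hanson–Wright inequality [Rudelson and Vershynin (2013)] in the following form. If the $X_j$ are independent, centered and bounded by $1$, then for $x\ge1$ and an absolute constant $K$,

$$P(|X^\top\Omega X-EX^\top\Omega X|>x|\Omega|)\le2e^{-x/K}.$$

Apply it conditionally to linear combinations of the coordinates of $z_j-\mu_j$. The terms involving the $\mu_j$ are $\prec|\Omega|$, by Hoeffding's inequality and $\sum|\mu_j|^2\prec1$. By (5.1),

$$Z^\top\Omega Z=\sum_j\Omega_{jj}S_j+O(\delta\omega),\qquad S_j=E(z_jz_j^\top\mid y_j^0).$$

The $S_j$ are i.i.d., bounded by $L^2$, and have mean $\Sigma$. Hence $(d/n)\sum S_j=d\,\Sigma+O(\delta d)$.

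If $j$ is not near, Lemma 3(i) gives $\Omega_{jj}=d/n+O(n^{-90})$. If $j$ is near, then $y_j^0\prec\tau$, and Bayes' formula gives $S_j=H/\bar f+O(\delta)$. Therefore

$$\sum_j(\Omega_{jj}-d/n)S_j=(\operatorname{tr}\Omega-d)H/\bar f+O(\delta\omega).$$

Together with (5.1), this proves the lemma. □

**PROOF OF THEOREM 1.** By Lemma 3(ii), for all $\eta,\eta'\in\mathcal G$,

$$T(\eta')-T(\eta)=-2nH(\eta'-\eta)+O(\delta n|\eta'-\eta|). \tag{5.2}$$

Given $e$, $W$ and the draw, the $z_j$ are independent and symmetric. So $|T(0)|\le L^2\sqrt n$ by Hoeffding's inequality.

We first show that, for every $\eta_0\in\mathcal G$, every minimizer $\hat\beta^*$ of $\Phi$ satisfies

$$\hat\beta^*=\eta_0+(2nH)^{-1}T(\eta_0)+O\{\delta|T(\eta_0)|/n+m_n\}. \tag{5.3}$$

Let $\eta^*=\eta_0+(2nH)^{-1}T(\eta_0)$. By (5.2), $|\eta^*|\lesssim L^2/\sqrt n$, so $\eta^*$ lies well inside $\mathcal B$. Put $\rho=K(\delta|\eta^*-\eta_0|+m_n)$ with $K$ a large constant, and suppose that $|\hat\beta^*-\eta^*|\ge2\rho$.

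Let $l$ be the unit vector from $\eta^*$ toward $\hat\beta^*$, and let $\eta$ be a grid point closest to $\eta^*+\rho l$. By (5.2),

$$T(\eta)=-2n\rho\{Hl+O(1/K+\delta)\}.$$

The unit vector $l'$ from $\eta$ toward $\hat\beta^*$ is $l+O(1/K)$. The point $\eta'=\eta+\rho l'/2$ lies in $\mathcal B$, between $\eta$ and $\hat\beta^*$. So $\Phi(\eta')\le\Phi(\eta)$ by convexity. But $n\rho^2\ge1/n$, and (3.3) gives $\Phi(\eta')-\Phi(\eta)\gtrsim n\rho^2$. This contradiction proves (5.3).

Take unit weights and $\eta_0=0$ in (5.3). By Lemma 3(i), $T(0)-\sum z_j\operatorname{sgn}e_j$ is a sum of $\prec n\tau$ conditionally independent symmetric terms, each $\prec1$. Hence

$$\sqrt n\,\hat\beta=(2H)^{-1}n^{-1/2}\sum z_j\operatorname{sgn}e_j+o_p(1),$$

which proves asymptotic normality. Formula (5.3) also shows that w.o.p. the truncation of $\hat\beta^*$ is inactive.

For the resampling covariance, let $\eta_0$ minimize $|E_*T(\eta)|$ over $\mathcal G$. This choice depends on the data, which is permitted because (5.3) and Lemma 4 hold on the whole grid.

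Let $\eta_1$ be a grid point closest to $\eta_0+(2nH)^{-1}E_*T(\eta_0)$, a point that lies well inside $\mathcal B$. Averaging (5.2) gives

$$|E_*T(\eta_1)|\lesssim nm_n+\delta|E_*T(\eta_0)|.$$

By minimality, $|E_*T(\eta_0)|\lesssim nm_n=p^{1/10}$.

By (2.2), $\omega\gtrsim p^{1/3}$, so $p^{1/10}\le\delta\sqrt\omega$. Lemma 4 then gives $E_*|T(\eta_0)|^2\lesssim\omega$, and the remainder in (5.3) has resampling second moment at most $\delta\omega/n^2$. Therefore

$$\hat V=\frac1{4d}H^{-1}\{d\,\Sigma+(\omega-d)H/\bar f\}H^{-1}+O(\delta\omega/d).$$

Since $\omega/d=\Lambda(d/p)$, this is (2.3). □

**REMARK 1.** The jackknife is sometimes centered at $\hat\beta$ instead of the mean of the deleted fits. This adds a nonnegative definite matrix to $\hat V$. Under our assumptions that version is therefore also inconsistent unless $d/p\to\infty$. Theorems 1 and 2 concern the version centered at the mean.

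**REMARK 2.** Normality of the controls is essential to our proof of Lemma 2. Symmetry of the errors enters through (3.1), which makes the conditional means of the $z_j$ negligible. We do not know whether (2.3) holds for nonnormal controls, for asymmetric errors or, suitably modified, for other quantiles. The theorems do not cover bounded $p$ or $p$ proportional to $n$. The relative efficiency of the estimators that Theorem 2 produces from different values of $d$ also remains open.
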